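\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Efficient Symmetric Matrix Estimation and Exact Minimax Risk\\ for Topology Inference under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network evolves as a Gaussian vector autoregression with a symmetric combination matrix, and only some of its nodes are observed. Chen, Wang and Shen gave an unbiased estimator of the observed block of this matrix and proved that it is consistent. We determine the best possible asymptotic accuracy. We compute the local minimax variance at every network and construct an estimator that attains it, uniformly in the number of hidden nodes and in the spectral radius $\rho\le1$. On every off-diagonal entry of every stable network, it is strictly more accurate than the earlier estimator. With $n$ samples and at least two hidden nodes, the minimax mean squared error for an edge weight is $(1+\rho^2+o(1))/n$. The new estimator has a small bias, and we prove that this is unavoidable: once two nodes are observed, no exactly unbiased estimator of the block is efficient. Finally, we obtain the exact constants for the maximum entrywise error and for recovery of the observed graph.
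\end{abstract}

\section{Introduction}

Topology inference asks which nodes of a network interact, given the signals that they produce. In a large network only some nodes can be monitored. The hidden nodes then create correlations between monitored nodes that are not linked, and ordinary regression becomes inconsistent.

For the vector autoregression (VAR) model, Matta, Santos and Sayed \cite{MSS} showed that the Granger, one-lag and residual estimators nevertheless recover the observed part of a large Erd\H{o}s--R\'enyi graph. Chen, Wang and Shen \cite{CWS} found that, for a symmetric combination matrix, the difference of the lag-one and lag-three sample covariances is exactly unbiased for the observed block. Their main theorem states that it converges in probability on a fixed network with the Laplacian rule. Later papers treated learned classifiers \cite{Mach} and correlated noise \cite{San}.

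The strongest guarantee known to us is due to Vu, Lokhov and Vuffray \cite{VLV}. For essentially the estimator of \cite{CWS}, with $N$ nodes, unit noise and spectral radius $\rho<1$, they bound the maximum entrywise error with probability $1-\delta$ by
\begin{equation}\label{vlv}
\frac{8\bigl(1+2\sqrt{\log(2N^2/\delta)}\bigr)}{(1-\rho)^2\sqrt n}.
\end{equation}
These results do not say how accurately the observed block can be estimated, or whether unbiasedness has a cost. We answer both questions. With $s$ observed nodes, the contributions are as follows.
\begin{itemize}
\item We identify the optimal asymptotic variance at every network and give an explicit estimator that attains it. The finite-sample remainder depends on neither $N$ nor $\rho\le1$ (Theorems \ref{t:eff} and \ref{t:local}).
\item We find the exact asymptotic minimax risk of every linear functional of the observed block, and of the whole block, when enough nodes are hidden (Theorem \ref{t:minimax}).
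\item We prove that exact unbiasedness and efficiency are incompatible when $s\ge2$ (Theorem \ref{t:unb}).
\item We replace \eqref{vlv} by $(2+o(1))\sqrt{(1+\rho^2)\log s/n}$, show that this constant is optimal, and locate the sharp threshold for graph recovery (Theorem \ref{t:graph}).
\end{itemize}

Several ideas come from earlier work. The covariance differences are those of \cite{CWS,VLV}. Efficient estimation of spectral functionals was studied in \cite{HI,Lud}. Symmetrization under time reversal \cite{GW} and regression on a known constraint \cite{BKRW} are standard ways to reduce variance. Our trace estimate follows Widom \cite{Wid}. The form of the recovery threshold is familiar from Gaussian sequence models \cite{BNST,GS}.

\textbf{Notations:} For a matrix $Z$, $Z_S$ is the principal submatrix on $S$, and $S'$ is the complement of $S$. The spectral, Frobenius and maximum entrywise norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The space $\Sym$ of symmetric $s\times s$ matrices has inner product $X\cdot Y=\tr(XY)$, and $E_{ij}=e_ie_j^T+e_je_i^T$. We put
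\[
\av f=\frac1\pi\int_0^\pi f(\omega)\,d\omega,\qquad c=2\cos\omega,\qquad U_k=\frac{\sin(k+1)\omega}{\sin\omega}.
\]
The letter $C$ denotes an absolute constant that may change from line to line.

\section{Problem Formulation}

As in \cite{CWS}, the signals satisfy
\begin{equation}\label{model}
y_t=Ay_{t-1}+\mu x_t\quad(t\ge0),\qquad y_{-1}=0,
\end{equation}
where the $x_t$ are independent $\mathcal N(0,I_N)$ vectors and $\mu>0$ is known. We observe $[y_0]_S,\dots,[y_{n-1}]_S$, where $|S|=s$. We divide the signals by $\mu$, so the noise has unit variance from now on.

\begin{assumption}
For some $0<\rho\le1$, the combination matrix $A$ belongs to the set $\cA_N(\rho)$ of symmetric $N\times N$ matrices with $\|A\|\le\rho$.
\end{assumption}

The Laplacian rule of \cite{CWS} gives a nonnegative symmetric matrix with row sums $1-\mu$, so it is covered with $\rho=1-\mu$. The goal is to estimate $A_S$ and its off-diagonal support $G_S$. We measure accuracy through the functionals $H\cdot A_S$ with $H\in\Sym$. The choice $H=E_{ij}/2$ gives the entry $A_{ij}$.

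\section{Main Results}

\subsection{An Efficient Estimator of Matrix $A_S$}

For $|a|\le1$ and $0<\omega<\pi$, let
\[
q_a=\frac1{1-ac+a^2},\qquad p_a=2\sin^2\omega\;q_a,\qquad F=[q_A]_S,\qquad W=[p_A]_S,
\]
where $q_A$ and $p_A$ are the corresponding functions of the matrix $A$. Since $\sin^2\omega\le1-ac+a^2\le4$,
\begin{equation}\label{bounds}
F\succeq\tfrac14I,\qquad \tfrac12\sin^2\omega\,I\preceq W\preceq2I .
\end{equation}
We use two orthonormal bases for $\av\cdot$. The first is $\phi_0=1$, $\phi_t=\sqrt2\cos t\omega$ for $t\ge1$. The second is $\psi_t=\sqrt2\sin(t+1)\omega$ for $t\ge0$. For a scalar or matrix function $f$, set
\[
\Gamma(f)=\bigl(\av{\phi_t\phi_uf}\bigr)_{0\le t,u<n},\qquad
\Sigma(f)=\bigl(\av{\psi_t\psi_uf}\bigr)_{0\le t,u<n}.
\]
Finally, transform the data by $z_0=[y_0]_S$ and $z_t=[y_t-y_{t-2}]_S/\sqrt2$ for $t\ge1$.

\begin{proposition}\label{p:cov}
For $k\ge0$, $\av{U_kW}=[A^k]_S$. The stacked observations have covariance $\Sigma(F)$, and the stacked vector $z=(z_t)_{t<n}$ has covariance $\Gamma(W)$.
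\end{proposition}
\begin{proof}
For $|a|<1$, the expansion $q_a=\sum_ka^kU_k$ and the orthonormality of the $\psi_k$ give $\av{U_kp_a}=a^k$. This extends to $|a|=1$ by dominated convergence. By \eqref{model} and the product rule for Chebyshev polynomials,
\begin{equation}\label{cheb}
\E y_ty_u^T=\sum_{k=0}^{\min(t,u)}A^{t+u-2k},\qquad U_tU_u=\sum_{k=0}^{\min(t,u)}U_{t+u-2k}.
\end{equation}
Hence $[\E y_ty_u^T]_S=\av{U_tU_uW}=\av{\psi_t\psi_uF}$. The last claim follows from $U_0=\phi_0$ and $(U_t-U_{t-2})/\sqrt2=\phi_t$.
\end{proof}

The coefficients $w_k=w_{-k}=\av{W\cos k\omega}$ therefore satisfy
\begin{equation}\label{wk}
w_0=I,\qquad2w_1=A_S,\qquad2w_k=[A^k-A^{k-2}]_S\ \ (k\ge2),\qquad\|w_k\|\le1/k\ \ (k\ge1).
\end{equation}
We estimate them by the symmetric matrices
\begin{equation}\label{what}
\widehat w_k=\frac1n\sum_{t,u<n}\av{\phi_t\phi_u\cos k\omega}\,z_tz_u^T .
\end{equation}
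Each sum has $O(n)$ nonzero terms. In particular $\widehat w_0=n^{-1}\sum_tz_tz_t^T$, and $\widehat w_1$ is a symmetrized lag-one covariance.

The matrix $2\widehat w_1$ estimates $A_S$. Its error is correlated with $\widehat w_0-I$, which is observable, so part of the error can be removed. Define self-adjoint operators on $\Sym$ by $K_jX=\av{c^jWXW}$ for $j=0,1,2$, and put
\begin{align}
Q_A(H,B)&=2\bigl\langle\tr\bigl[((cH-B)W)^2\bigr]\bigr\rangle,\nonumber\\
V_A(H)&=\min_{B\in\Sym}Q_A(H,B)=2H\cdot(K_2-K_1K_0^{-1}K_1)H.\label{V}
\end{align}
The minimizer is $B_*=K_0^{-1}K_1H$.

\begin{proposition}\label{p:V}
We have $\frac12\preceq K_0\preceq\frac32$ and $\|K_1\|\le3$. Moreover,
\begin{equation}\label{Vbound}
\tfrac18\|H\|_F^2\le V_A(H)\le Q_A\bigl(H,\tfrac12(A_SH+HA_S)\bigr)\le2\|H\|_F^2+2\|HA_{SS'}\|_F^2\le2(1+\rho^2)\|H\|_F^2 .
\end{equation}
\end{proposition}
\begin{proof}
The cosine coefficients of $p_a$ are given by \eqref{wk}. Those of $cp_a$ are $a$, $(1+a^2)/2$, $a^3/2$, and $(a^{k+1}-a^{k-3})/2$ for $k\ge3$. Parseval's identity and a geometric sum give
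\begin{equation}\label{kern}
\av{p_ap_b}=\tfrac32-g,\qquad\av{cp_ap_b}=(a+b)(1-g),\qquad
\av{c^2p_ap_b}=1+\tfrac{ab}2+(a+b)^2(\tfrac12-g).
\end{equation}
Here $g=(a-b)^2/(2-2ab)\in[0,1]$, with $g=0$ when $a=b$.

Let $a_l$ be the eigenvalues of $A$, and let $v_l$ be the restrictions to $S$ of orthonormal eigenvectors. Then $W=\sum_lp_{a_l}v_lv_l^T$. For $X\in\Sym$, let $\bar X$ be its extension by zeros to size $N$. The numbers $X^{lm}=v_l^TXv_m$ are the entries of $\bar X$ in the eigenbasis, and
\begin{equation}\label{eig}
\tfrac12Q_A(H,B)=\sum_{l,m}\av{(cH^{lm}-B^{lm})^2p_{a_l}p_{a_m}}.
\end{equation}
Taking $H=0$ gives the bounds on $K_0$. The bound on $K_1$ follows from $|c|\le2$. By \eqref{bounds},
\[
Q_A(H,B)\ge\tfrac12\av{\sin^4\omega\,\|cH-B\|_F^2}\ge\tfrac18\|H\|_F^2 .
\]

For real $h,h'$ and $d=(a+b)h-h'$, \eqref{kern} gives
\[
\av{(ch-h')^2p_ap_b}=(1+\tfrac{ab}2)h^2-(a+b)hd+(\tfrac32-g)d^2 .
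\]
Put $J=A\bar H+\bar HA$ and $D=J-\bar B$. Dropping $-gd^2$ and summing as in \eqref{eig}, we obtain
\[
\tfrac12Q_A(H,B)\le\|H\|_F^2+\tfrac12\tr(A_SHA_SH)-\tr(JD)+\tfrac32\|D\|_F^2 .
\]
Take $B=(A_SH+HA_S)/2$. Then $J_S=2B$ and $D_S=B$. Both $J$ and $D$ have off-diagonal block $HA_{SS'}$ and zero hidden block. So the last two terms add up to $\|HA_{SS'}\|_F^2-\frac12\|B\|_F^2$. Finally,
\[
\|B\|_F^2=\tfrac12\|A_SH\|_F^2+\tfrac12\tr(A_SHA_SH)\ge\tr(A_SHA_SH)
\]
and $\|A_{SS'}\|\le\rho$.
\end{proof}

\begin{remark}
The bound \eqref{Vbound} quantifies the influence of hidden nodes noted in \cite[Remark 2]{CWS}. For $i\ne j$ it reads $V_A(E_{ij}/2)\le1+\frac12\sum_{k\notin S}(A_{ik}^2+A_{jk}^2)$. Under the Laplacian rule with maximum degree $d_{\max}$, this is at most $1+1/d_{\max}$.
\end{remark}

The operators $K_0$ and $K_1$ depend on the hidden network, but Parseval's identity expresses them through the $w_k$:
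\begin{equation}\label{Kseries}
K_0X=\sum_{k\in\mathbb Z}w_kXw_k,\qquad K_1X=2\sum_{k\ge0}(w_kXw_{k+1}+w_{k+1}Xw_k).
\end{equation}
Let $L=\lceil\sqrt{n/s}\,\rceil$. Define $\widehat K_0,\widehat K_1$ by \eqref{Kseries}, with $w_k$ replaced by $\widehat w_k$ for $|k|\le L$ and by $0$ otherwise. Obtain $\widetilde K_0$ from $\widehat K_0$ by raising all eigenvalues below $1/2$ to $1/2$. The proposed estimator is
\begin{equation}\label{est}
\widehat A=2\widehat w_1-\widehat K_1\widetilde K_0^{-1}(\widehat w_0-I).
\end{equation}

\begin{theorem}\label{t:eff}
Let $n\ge\max(s,3)$. For every $N$, every $A\in\cA_N(1)$ and every $H\in\Sym$ with $\|H\|_F=1$,
\[
\Bigl|\sqrt{n\,\E\bigl[(H\cdot(\widehat A-A_S))^2\bigr]}-\sqrt{V_A(H)}\Bigr|\le\frac{Cs^{3/2}\log n}{\sqrt n}.
\]
Along any sequence of such problems with $s^3\log^2n=o(n)$, the variable $\sqrt{n/V_A(H)}\;H\cdot(\widehat A-A_S)$ converges in law to $\mathcal N(0,1)$.
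\end{theorem}

All theorems are proved in the supplementary material. We next compare $\widehat A$ with the estimator of \cite{CWS},
\[
\widehat A^u=\frac1n\sum_{t=1}^n[y_{t+1}y_t^T-y_{t+2}y_{t-1}^T]_S .
\]
The following variance formula also implies the consistency theorem of that paper.

\begin{proposition}\label{p:comp}
Let $\|A\|<1$, $i,j\in S$ and $H=E_{ij}/2$. Then
\[
\lim_nn\Var\widehat A^u_{ij}=Q_A(H,0)+\av{4\sin^2\omega\cos^22\omega\,(F_{ii}F_{jj}-F_{ij}^2)}\ge V_A(H),
\]
and the inequality is strict whenever $i\ne j$.
\end{proposition}
\begin{proof}
Replacing $y_t$ by the stationary solution, and shifting the range of summation, changes $\widehat A^u$ by $O(1/n)$ in $L^2$. The stationary covariances are $\av{F\cos k\omega}$. By Isserlis' formula and Parseval's identity, $n$ times the covariance of the $(i,j)$ sample covariances at lags $k$ and $l$ tends to $\av{F_{ii}F_{jj}\cos(k-l)\omega+F_{ij}^2\cos(k+l)\omega}$. The limit in the statement is thus $\av{4\sin^2\omega\,(F_{ii}F_{jj}-F_{ij}^2\cos4\omega)}$. Subtracting
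\[
Q_A(H,0)=\av{4\sin^2\omega\sin^22\omega\,(F_{ii}F_{jj}+F_{ij}^2)}
\]
gives the identity. Strictness follows from $F\succ0$.
\end{proof}

\subsection{Optimality and the Cost of Unbiasedness}

Below, $\inf_T$ runs over all measurable functions of the observations. The first result shows that no estimator beats $V_A$ throughout a neighborhood of $A$ when the number of hidden nodes is unknown.

\begin{theorem}\label{t:local}
Fix $A_0\in\cA_N(1)$ and $H\in\Sym$. Let $\mathcal B(\varepsilon,h)$ be the set of $A\in\cA_{N+h}(1)$ with $\|A-A_0\oplus0_h\|\le\varepsilon$, where the $h$ added nodes are hidden. Then
\[
\sup_h\ \liminf_{n\to\infty}\ \inf_T\sup_{A\in\mathcal B(\varepsilon,h)}n\,\E_A(T-H\cdot A_S)^2
\]
is at least $V_{A_0}(H)$ for every $\varepsilon>0$, and tends to $V_{A_0}(H)$ as $\varepsilon\to0$.
\end{theorem}

For the worst-case risk, the network size may be fixed and known.

\begin{theorem}\label{t:minimax}
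Fix $s$, $N$, $H\in\Sym$ and $0<\rho\le1$. If $N\ge s+\operatorname{rank}H$, then
\[
\lim_{n\to\infty}\inf_T\sup_{A\in\cA_N(\rho)}n\,\E_A(T-H\cdot A_S)^2=2(1+\rho^2)\|H\|_F^2 .
\]
In particular, the limit is $1+\rho^2$ for an off-diagonal entry as soon as two nodes are hidden. If $N\ge2s$, the corresponding limit for the loss $\|T-A_S\|_F^2$ is $(1+\rho^2)s(s+1)$. The estimator $\widehat A$ attains these limits without knowing $N$ or $\rho$.
\end{theorem}

Unlike $\widehat A^u$, the estimator $\widehat A$ is only asymptotically unbiased. The next theorem shows that this cannot be repaired.

\begin{theorem}\label{t:unb}
Fix $0<\rho\le1$ and $H\ne0$. Suppose that $\E_AT_n=H\cdot A_S$ for all large $n$, all $N$ and all symmetric $A$ with $\|A\|<\rho$.
\begin{itemize}
\item[(a)] At every such $A$, $\liminf_nn\Var_AT_n\ge V_A(H)$.
\item[(b)] If $s\ge3$, or if $s=2$ and $\tr H\ne0$, there is such an $A$, with $N=2s$, at which $\limsup_nn\Var_AT_n>V_A(H)$.
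\end{itemize}
\end{theorem}

\begin{remark}
All our upper bounds apply to the Laplacian rule. The lower bounds concern procedures that must work for general symmetric weights, as those of \cite{CWS,VLV} do. They do not constrain a procedure that is told the exact Laplacian rule and $N$, for which the parameter set is finite.
\end{remark}

\subsection{Node Pair Classification}

When $s$ is large compared with $n$, we treat each pair of nodes separately. Let
\begin{equation}\label{pair}
\widehat a(u)=\frac{2u^T\widehat w_1u}{u^T\widehat w_0u},\qquad
\widetilde A_{ii}=\widehat a(e_i),\qquad
\widetilde A_{ij}=\frac{\widehat a(e_i+e_j)-\widehat a(e_i-e_j)}2\quad(i\ne j).
\end{equation}
This estimator is scale invariant, so it does not require $\mu$. Let $\cA_N(\rho,\alpha)$ consist of those $A\in\cA_N(\rho)$ for which every nonzero off-diagonal entry of $A_S$ has modulus at least $\alpha$.

\begin{theorem}\label{t:graph}
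Fix $0<\rho\le1$ and $0<\varepsilon<1$. Let $s\to\infty$ with $\log s=o(n)$ and $\log\min(s,n)/\log s\to\beta\in[0,1]$. Put
\[
\sigma=\sqrt{\frac{(1+\rho^2)\log s}n},\qquad\alpha_*=\bigl(2+\sqrt{2+2\beta}\bigr)\sigma .
\]
\begin{itemize}
\item[(a)] Uniformly over $N$ and $\cA_N(\rho)$, $\Prob(\|\widetilde A-A_S\|_{\max}\le(2+\varepsilon)\sigma)\to1$.
\item[(b)] Uniformly over $N$ and $\cA_N(\rho,(1+\varepsilon)\alpha_*)$, the pairs $i\ne j$ with $|\widetilde A_{ij}|>(2+\varepsilon)\sigma$ are exactly the edges of $G_S$ with probability tending to one.
\item[(c)] If $\limsup s/N<1$, both constants are optimal. For every matrix estimator $T$ and graph estimator $\widehat G$,
\[
\inf_{A\in\cA_N(\rho)}\Prob_A\bigl(\|T-A_S\|_{\max}\le(2-\varepsilon)\sigma\bigr)\to0,\qquad
\inf_{A\in\cA_N(\rho,(1-\varepsilon)\alpha_*)}\Prob_A(\widehat G=G_S)\to0 .
\]
\end{itemize}
\end{theorem}

No sparsity or random graph model is assumed. The exponent $\beta$ appears because the condition $\|A\|\le1$ itself limits the number of detectable edges when $n\ll s$.

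\subsection{Proposed Method}

The following procedure runs in time polynomial in $n$ and $s$, independently of $N$.
\begin{enumerate}
\item Form the signals $z_t$ and the matrices $\widehat w_0,\dots,\widehat w_L$ in \eqref{what}.
\item For efficient estimates of the weights, return $\widehat A$ from \eqref{est}.
\item For the graph on a large observed set, compute $\widetilde A$ from \eqref{pair} and keep the pairs with $|\widetilde A_{ij}|>(2+\varepsilon)\sigma$. This needs only $\widehat w_0$ and $\widehat w_1$, and costs $O(ns^2)$ operations.
\end{enumerate}

\section{Numerical Comparison}

Table \ref{tab} evaluates \eqref{kern} and Proposition \ref{p:comp} at $A=aI$. This is the Laplacian combination matrix of the empty graph with $a=1-\mu$. The values are computed from the formulas, without simulation. At $\mu=0.1$, the value used in \cite{CWS}, the variance falls by a factor of about $12$. Symmetrizing $\widehat A^u$ accounts for only part of the gain.

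\begin{table}[h]
\centering
\caption{Limit of $n$ times the mean squared error of an off-diagonal entry at $A=aI$.}\label{tab}
\begin{tabular}{lccc}
\hline
Estimator&Expression&$\mu=0.1$&$\mu=0.01$\\
\hline
$\widehat A^u$ \cite{CWS}&$2/(1-a^2)$&$10.526$&$100.503$\\
Symmetrized $\widehat A^u$&$1+5a^2/2$&$3.025$&$3.450$\\
Proposed $\widehat A$&$1-a^2/6$&$0.865$&$0.837$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The observed block of a symmetric VAR network can be estimated with variance $V_A/n$, and this is locally minimax. In the worst case, an edge weight has mean squared error $(1+\rho^2+o(1))/n$. The same constant governs the maximum entrywise error and graph recovery. Efficiency at all networks requires giving up exact unbiasedness. We have not determined whether the condition $s^3\log^2n=o(n)$ in Theorem \ref{t:eff} can be relaxed.

\section{Supplementary Material}
\setcounter{equation}{0}
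\renewcommand{\theequation}{S\arabic{equation}}

\textbf{Notations:} A function of $\omega$ is called smooth if its even $2\pi$-periodic extension is $C^\infty$. Thus $F$ is smooth when $\|A\|<1$. For $\Sym$-valued functions, put $(\Phi,\Psi)=\av{\tr(\Phi W\Psi W)}$, and let $\Phi_*=cH-B_*$. Writing $V=V_A(H)$, we have from \eqref{V}
\begin{equation}\label{normal}
(\Phi_*,\Phi_*)=V/2,\qquad(\Phi_*,X)=0\quad\text{for every constant }X\in\Sym .
\end{equation}

\subsection{Auxiliary Lemmas}

For scalar $f$, let $f_k=\av{f\cos k\omega}$ and $\|f\|_*=\sum_{k\in\mathbb Z}|f_k|+(\sum_{k\ge1}kf_k^2)^{1/2}$. For $f=p_a$, \eqref{wk} gives $\sum|f_k|\le4$ and $k|f_k|\le1$. Hence $\|p_a\|_*\le C$ for all $|a|\le1$. This is why no spectral gap is needed.

\begin{lemma}\label{l:trace}
Let $\mathcal T$ be $\Gamma$ or $\Sigma$. For scalar functions $f^1,\dots,f^4$,
\[
\bigl|\tr[\mathcal T(f^1)\cdots\mathcal T(f^4)]-n\av{f^1\cdots f^4}\bigr|\le C\prod_j\|f^j\|_* .
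\]
For fixed smooth $\Sym$-valued $F\succeq I/4$ and $\Delta$, the Fisher information of $\mathcal N(0,\Sigma(F))$ in direction $\Sigma(\Delta)$ satisfies
\begin{equation}\label{fisher}
\mathcal I_n(F,\Delta):=\tfrac12\tr\bigl[(\Sigma(F)^{-1}\Sigma(\Delta))^2\bigr]=n\,\mathcal I(F,\Delta)+O(1),\qquad
\mathcal I(F,\Delta):=\tfrac12\av{\tr[(F^{-1}\Delta)^2]}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the first $n$ basis functions, so that $\mathcal T(f)=\Pi f\Pi$. In the cosine basis, multiplication by $f$ has entries $f_{t-u}+f_{t+u}$ for $t,u\ge1$, and $\sqrt2f_t$ for $t>u=0$. In the sine basis they are $f_{t-u}-f_{t+u+2}$. Summing squares over $t\ge n>u$ gives $\|\Pi f-f\Pi\|_F\le C\|f\|_*$. By the Leibniz rule for commutators, the same holds for a product of at most four functions, with the product of their norms on the right.

Now $\mathcal T(ff')-\mathcal T(f)\mathcal T(f')=\Pi f(I-\Pi)\,(I-\Pi)f'\Pi$, whose trace norm is at most the product of the two Frobenius norms. Three applications replace $\mathcal T(f^1)\cdots\mathcal T(f^4)$ by $\mathcal T(f^1\cdots f^4)$ within the stated error. The diagonal entries give $|\tr\mathcal T(f)-n\av f|\le\sum|f_k|$, and this last norm is submultiplicative. The first claim follows.

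Applied entrywise, the same argument shows that $\Sigma(F)^{-1}-\Sigma(F^{-1})=\Sigma(F)^{-1}\bigl(I-\Sigma(F)\Sigma(F^{-1})\bigr)$ has bounded trace norm. Then \eqref{fisher} follows from the first claim.
\end{proof}

\begin{lemma}\label{l:vt}
Let $F_\theta\succeq I/4$ be smooth in $(\theta,\omega)$ for $\theta$ near $0$, and let $\Delta=\partial_\theta F_\theta|_{\theta=0}\ne0$. For data $\mathcal N(0,\Sigma(F_\theta))$, real $d_0,d$, and any estimators $T_n$,
\[
\liminf_n\sup_\theta n\,\E_\theta(T_n-d_0-d\theta)^2\ge d^2/\mathcal I(F_0,\Delta).
\]
\end{lemma}
\begin{proof}
Take the prior $\pi(\theta)=\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$. The van Trees inequality \cite{GL} bounds the Bayes risk below by
\[
\frac{d^2}{\int\mathcal I_n(F_\theta,\partial_\theta F_\theta)\pi(\theta)\,d\theta+\int\pi'(\theta)^2/\pi(\theta)\,d\theta}.
\]
Since $\mathcal I_n/n\le8s\sup\|\partial_\theta F_\theta\|^2$, we may use \eqref{fisher} and dominated convergence. Then let $\tau\to0$.
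\end{proof}

\begin{lemma}\label{l:mix}
Let $A_0$ give the function $F$. Let $a_1,\dots,a_k\in(-1,1)$, and let $P_j\succeq0$ satisfy $\sum_jP_j=\delta I_s$ with $\delta<1$. Then $(1-\delta)F+\sum_jP_jq_{a_j}=[q_A]_S$ for a matrix $A$ orthogonally similar to $A_1=A_0\oplus a_1I_s\oplus\dots\oplus a_kI_s$. One can arrange that $\|A-A_1\|\to0$ as $\delta\to0$, uniformly in the $P_j$.
\end{lemma}
\begin{proof}
Let $\iota:\mathbb R^s\to\mathbb R^N$ embed the observed coordinates. Stacking $\sqrt{1-\delta}\,\iota,P_1^{1/2},\dots,P_k^{1/2}$ gives $s$ orthonormal columns. Use them as the columns indexed by $S$ of an orthogonal matrix $O$, completed by applying Gram--Schmidt to the remaining coordinate vectors. Then $O\to I$ as $\delta\to0$, and $A=O^TA_1O$ has the stated properties.
\end{proof}

The linear part of our estimators is
\[
T(H,B)=H\cdot(2\widehat w_1-A_S)-B\cdot(\widehat w_0-I)=n^{-1}z^T\Gamma(cH-B)z+\text{constant}.
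\]
For any $\Sym$-valued $\Phi$, the centered version of $n^{-1}z^T\Gamma(\Phi)z$ has the form $Y=\sum_i\lambda_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. By Proposition \ref{p:cov} and \eqref{bounds}, $|\lambda_i|\le2\sup\|\Phi\|/n$. The Gaussian chaos inequality \cite[Example 2.12]{BLM} gives
\begin{equation}\label{chaos}
\Prob\bigl(|Y|>\sqrt{2x\Var Y}+2x\max_i|\lambda_i|\bigr)\le2e^{-x}\qquad(x>0).
\end{equation}

\begin{lemma}\label{l:quad}
Let $A\in\cA_N(1)$ and $0\le k<n$. Then:
\begin{itemize}
\item[(a)] $\|\E\widehat w_k-w_k\|\le C(1+k)/n$;
\item[(b)] $|n\Var T(H,B)-Q_A(H,B)|\le C(\|H\|_F^2+\|B\|_F^2)/n$;
\item[(c)] $(\E\|\widehat w_k-\E\widehat w_k\|^8)^{1/8}\le C\sqrt{s/n}$ if $s\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $n\E\widehat w_k=\sum_{t<n}\av{\phi_t\,\Pi(\phi_t\cos k\omega)\,W}$. For $t<n-k$ the projection has no effect. Each of the other $k$ terms has norm at most $2$, with or without the projection. It remains to use
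\[
\sum_{t<n}\phi_t^2=n+\tfrac12(U_{2n-2}-1),\qquad2U_{2n-2}\cos k\omega=U_{2n-2+k}+U_{2n-2-k},
\]
together with $\|\av{U_jW}\|\le1$.

(b) The variance is $2n^{-2}\tr[(\Gamma(cH-B)\Gamma(W))^2]$. In the notation of \eqref{eig}, with $f^{lm}=cH^{lm}-B^{lm}$, the trace equals
\[
\sum_{l,m}\tr\bigl[\Gamma(f^{lm})\Gamma(p_{a_m})\Gamma(f^{lm})\Gamma(p_{a_l})\bigr].
\]
Apply Lemma \ref{l:trace} to each term, and note that $\sum_{l,m}\|f^{lm}\|_*^2\le C(\|H\|_F^2+\|B\|_F^2)$.

(c) For a unit vector $u$, the quadratic form $u^T\widehat w_ku$ has at most $n$ nonzero $\lambda_i$, each of modulus at most $2/n$. Apply \eqref{chaos} on a $1/4$-net of the sphere with at most $9^s$ points. With probability at least $1-2e^{-x}$, the norm is at most $C\bigl(\sqrt{(s+x)/n}+(s+x)/n\bigr)$. Integrate this tail.
\end{proof}

\subsection{Proof of Theorem \ref{t:eff}}

Put $\epsilon=\sqrt{s/n}$. Since $L\le2/\epsilon$ and $L<n$, Lemma \ref{l:quad} bounds the $L^8$ norm of $\|\widehat w_k-w_k\|$ by $C\epsilon$ for all $k\le L$. Compare the sums in \eqref{Kseries} term by term, using $\|w_k\|\le1/k$. For $j=0,1$ this gives
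\[
(\E\|\widehat K_j-K_j\|^4)^{1/4}\le C\bigl(\epsilon(1+\log L)+L\epsilon^2+1/L\bigr)\le C\epsilon\log n .
\]
Because $K_0\succeq1/2$, Weyl's inequality gives $\|\widetilde K_0-\widehat K_0\|\le\|\widehat K_0-K_0\|$. Both $\widetilde K_0^{-1}$ and $K_0^{-1}$ have norm at most $2$, and $\|K_1\|\le3$. So the operator $D=\widehat K_1\widetilde K_0^{-1}-K_1K_0^{-1}$ also satisfies $(\E\|D\|^4)^{1/4}\le C\epsilon\log n$. Now
\[
H\cdot(\widehat A-A_S)=T(H,B_*)-H\cdot D(\widehat w_0-I).
\]
By Cauchy--Schwarz and $\|\widehat w_0-I\|_F\le\sqrt s\,\|\widehat w_0-I\|$, the last term has $L^2$ norm at most $Cs^{3/2}(\log n)/n$.

We have $\|B_*\|_F\le6$. Lemma \ref{l:quad} therefore gives $|\E T(H,B_*)|\le C\sqrt s/n$ and $|n\Var T(H,B_*)-V|\le C/n$. This proves the first claim. For the second, the coefficients $\lambda_i$ of $T(H,B_*)$ are $O(1/n)$, while $V\ge1/8$. Hence $\max_i\lambda_i^2/\sum_i\lambda_i^2\to0$, and Lyapunov's central limit theorem applies. The mean and the remainder are $o(n^{-1/2})$ in $L^2$. \qed

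\subsection{Proof of Theorem \ref{t:local}}

By \eqref{wk}, $w_k$ is $k$-Lipschitz in $A$ for the spectral norm, and $\|w_k\|\le1/k$. Parseval's identity then shows that $K_0,K_1,K_2$, and hence $V_A(H)$, are uniformly continuous in $A$, with a modulus independent of $N$. Adding isolated hidden nodes does not change $V_A$. The upper bound as $\varepsilon\to0$ thus follows from Theorem \ref{t:eff}.

For the lower bound, continuity lets us assume $\|A_0\|<1$, after shrinking $A_0$ slightly and halving $\varepsilon$. We may also assume $H\ne0$ and $\varepsilon<1$. At $A_0$, define the smooth symmetric function $\Delta_*=F\Phi_*W$. By \eqref{normal},
\begin{equation}\label{lf}
\av{2\sin^2\omega\,\Delta_*}=0,\qquad H\cdot\av{2c\sin^2\omega\,\Delta_*}=V/2,\qquad\mathcal I(F,\Delta_*)=V/4 .
\end{equation}
Since $q_a=\sum_ka^kU_k$, the closed span of $\{q_a:0<a<\varepsilon/2\}$ in $C[0,\pi]$ contains every $U_k$. It is therefore the whole space. So $\Delta_*$ can be approximated uniformly by $\Delta=\sum_{j=1}^kD_jq_{a_j}$ with $D_j\in\Sym$ and $0<a_j<\varepsilon/2$. The sum $\sum_jD_j=\av{2\sin^2\omega\,\Delta}$ is then small. Subtracting it from $D_1$, we may assume that it is zero.

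Apply Lemma \ref{l:mix} with $P_j=\delta I/k+\theta D_j$. For small $\delta$, and then small $|\theta|$, this gives networks in $\mathcal B(\varepsilon,ks)$. Their functions $F_\theta$ satisfy $\partial_\theta F_\theta=\Delta$, and $F_0\to F$ uniformly as $\delta\to0$. The target $H\cdot A_S$ is affine in $\theta$ with slope $H\cdot\av{2c\sin^2\omega\,\Delta}$. Apply Lemma \ref{l:vt}, let $\delta\to0$, and then let $\Delta\to\Delta_*$. By \eqref{lf}, the bound tends to $(V/2)^2/(V/4)=V$. \qed

\subsection{Proof of Theorem \ref{t:minimax}}

The upper bounds follow from Theorem \ref{t:eff} and \eqref{Vbound}. For the Frobenius loss, sum over an orthonormal basis of $\Sym$, which has $s(s+1)/2$ elements.

For the lower bounds, first let $N=2s$. Fix $0<r<\rho$ and put $\kappa=1+r^2$. For $\Theta\in\Sym$ let
\begin{equation}\label{family}
A(\Theta)=\begin{pmatrix}\Theta&rI\\ rI&\Theta'\end{pmatrix},\qquad\Theta'=-\frac{\kappa}{2r^2}\Theta,
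\end{equation}
where the first block is observed. This matrix lies in $\cA_N(\rho)$ when $\|\Theta\|$ is small. Taking the Schur complement in $I-cA+A^2$ gives
\begin{align*}
F_\Theta^{-1}&=\Bigl(\kappa-\frac{r^2c^2}\kappa\Bigr)I-c\Theta+\frac{2r^2c}\kappa(\Theta+\Theta')-\frac{r^2c^3}{\kappa^2}\Theta'+O(\|\Theta\|^2)\\
&=f^{-1}I-\frac{2c\sin^2\omega}\kappa\,\Theta+O(\|\Theta\|^2),
\end{align*}
where $f=(q_r+q_{-r})/2$. With $\bar p=(p_r+p_{-r})/2$, this expansion and \eqref{kern} yield
\begin{equation}\label{deriv}
F_0=fI,\qquad dF_0[\Theta]=\kappa^{-1}fc\bar p\,\Theta,\qquad\av{c^2\bar p^2}=\kappa .
\end{equation}
Thus $\mathcal I(F_0,dF_0[H])=\|H\|_F^2/(2\kappa)$. Along $\Theta=\theta H$ the target has slope $\|H\|_F^2$, so Lemma \ref{l:vt} gives the lower bound $2\kappa\|H\|_F^2$. Let $r\to\rho$.

For the Frobenius loss, give the coordinates of $\Theta$ in an orthonormal basis independent priors as in Lemma \ref{l:vt}. Apply the van Trees inequality to each coordinate conditionally on the others, and sum. As the priors shrink to $0$, each coordinate contributes $2\kappa$.

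Larger $N$ is handled by adding isolated nodes. If we only have $N\ge s+\operatorname{rank}H$, rotate the observed coordinates so that $H$ is supported on $\operatorname{rank}H$ of them. This preserves the model and $\cA_N(\rho)$. Use \eqref{family} on those coordinates and isolate all other nodes. \qed

\subsection{Proof of Theorem \ref{t:unb}}

We show that an unbiased estimator implicitly chooses a coefficient $B_n$, that efficiency forces $B_n\to B_*$, and that $B_n$ obeys a differential equation which $B_*$ violates.

\emph{Step 1: the coefficient $B_n$.} For $M=(M_0,\dots,M_{2n-2})\in\Sym^{2n-1}$, let $\mathcal C(M)$ be the block matrix with $(t,u)$ block $\sum_{k=0}^{\min(t,u)}M_{t+u-2k}$. By \eqref{cheb}, $\Sigma(\Delta)=\mathcal C(M)$ for $M_k=\av{2\sin^2\omega\,U_k\Delta}$. A network corresponds to the point $M_k=[A^k]_S$.

Let $m_n(M)$ be the mean of $T_n$ under $\mathcal N(0,\mathcal C(M))$. Fix $A$ with $\|A\|<\rho$ and $\E_AT_n^2<\infty$. By Cauchy--Schwarz, $T_n$ is integrable under all nearby covariances. So $m_n$ is real analytic near the point of $A$, being a normalized Laplace transform in the precision matrix.

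Apply Lemma \ref{l:mix} with $2n-1$ distinct $a_j\in(0,\rho)$ and small $\delta$, and let the $P_j\succ0$ vary. Since the Vandermonde matrix is invertible, the resulting networks fill an open subset of the affine space $\{M_0=I\}$, arbitrarily close to the point of $A$. On that subset $m_n(M)=H\cdot M_1$. By analyticity,
\begin{equation}\label{affine}
m_n(M)=H\cdot M_1\quad\text{on }\{M_0=I\},\text{ near the point of }A .
\end{equation}
Put $B_n=-\partial m_n/\partial M_0\in\Sym$. The derivative of the mean in the covariance direction $\Sigma(\Delta)$ is then $\av{2\sin^2\omega\,(cH-B_n)\cdot\Delta}$.

\emph{Step 2: efficiency forces $B_n\to B_*$.} Take $\Delta=F(\Phi_*-X)W$ with constant $X\in\Sym$. The Cram\'er--Rao inequality, \eqref{normal} and \eqref{fisher} give
\[
\bigl(V/2+(B_n-B_*,X)\bigr)^2\le n\Var_AT_n\,\bigl(V/4+(X,X)/2+o(1)\bigr).
\]
The choice $X=0$ proves (a), since infinite variances cause no difficulty. If $\limsup n\Var_AT_n\le V$, expanding the square gives $\limsup(B_n-B_*,X)\le(X,X)/2$. Replace $X$ by $\pm tX$ and let $t\downarrow0$. It follows that $B_n\to B_*$.

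\emph{Step 3: the differential equation.} Write $u\odot v=(uv^T+vu^T)/2$. By the heat equation, differentiating a Gaussian density with respect to its covariance in direction $\xi\odot\eta$ is the same as applying $\frac12\partial_\xi\partial_\eta$ in the space variable. Its second derivatives in the pairs of directions $(\xi\xi^T,\eta\eta^T)$ and $(\xi\odot\eta,\xi\odot\eta)$ therefore coincide.

Fix $u,v\in\mathbb R^s$, and take $\xi=(U_t(\omega)u)_{t<n}$ and $\eta=(U_t(\omega)v)_{t<n}$. Let $R_\omega X=(U_k(\omega)X)_{0\le k\le2n-2}$. By \eqref{cheb}, $\xi\odot\eta=\mathcal C(R_\omega(u\odot v))$, and similarly for $\xi\xi^T$ and $\eta\eta^T$. Hence, for every $\omega$,
\[
d^2m_n[R_\omega uu^T,R_\omega vv^T]=d^2m_n[R_\omega(u\odot v),R_\omega(u\odot v)].
\]
By \eqref{affine}, the second derivatives not involving $M_0$ vanish. Each side is therefore a linear combination of $U_0(\omega),\dots,U_{2n-2}(\omega)$. For $k\ge1$, comparing the coefficients of $U_k$ gives
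\begin{equation}\label{pde}
\mathcal DB_n:=v^T(\partial_{uu^T}B_n)v+u^T(\partial_{vv^T}B_n)u-2u^T(\partial_{u\odot v}B_n)v=0,
\end{equation}
where $\partial_X$ is the derivative with respect to $M_k$ in direction $X$.

\emph{Step 4: contradiction.} Put $a=\rho/2$. For $\Theta\in\Sym$ with $\|\Theta\|<1$, consider
\[
A_\Theta=a\begin{pmatrix}\Theta&(I-\Theta^2)^{1/2}\\(I-\Theta^2)^{1/2}&-\Theta\end{pmatrix}.
\]
Here $A_\Theta^2=a^2I$, so $M_k=a^kI$ for even $k$ and $M_k=a^k\Theta$ for odd $k$. By the chain rule, \eqref{pde} also holds with derivatives taken in $\Theta$.

Suppose that $\limsup n\Var T_n\le V$ at every $A_\Theta$. The sets $\{\Theta:n\Var_{A_\Theta}T_n\le m\text{ for all }n\ge m\}$, for large integers $m$, cover the open unit ball. They are relatively closed by Fatou's lemma. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$.

On $\mathcal O$, the functions $B_n$ with $n\ge m$ are smooth and satisfy \eqref{pde}. They are also uniformly bounded. Indeed, for constant $\Delta=X$ we have $\mathcal I_n\le8n\|X\|_F^2$, so the Cram\'er--Rao inequality gives $(B_n\cdot X)^2\le8m\|X\|_F^2$. By Step 2 and dominated convergence, $\mathcal DB_*=0$ on $\mathcal O$ in the sense of distributions. Since $B_*=K_0^{-1}K_1H$ is analytic on the whole ball, $\mathcal DB_*=0$ also at $\Theta=0$.

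On the other hand, $W=p_+I+p_-\Theta$ with $p_\pm=(p_a\pm p_{-a})/2$. By \eqref{kern}, $\av{cp_+^2}=0$ and $\av{cp_+p_-}=a$. Thus
\[
B_*=\frac a{\av{p_+^2}}(\Theta H+H\Theta)+O(\|\Theta\|^2).
\]
For orthonormal $u,v$ this gives $\mathcal DB_*(0)=-a(u^THu+v^THv)/\av{p_+^2}$. Under the hypothesis of (b), $H$ has two orthonormal eigenvectors whose eigenvalues have nonzero sum. Taking these as $u,v$ gives a contradiction. \qed

\subsection{Proof of Theorem \ref{t:graph}(a) and (b)}

For a unit vector $u$, let $a(u)=u^TA_Su$. Then
\[
\widehat a(u)-a(u)=\frac{T(uu^T,a(u)uu^T)}{u^T\widehat w_0u}.
\]
Let $1\le x\le n/C$ with $C$ large. By Lemma \ref{l:quad} and \eqref{chaos}, outside an event of probability $Ce^{-x}$ the numerator is $O(\sqrt{x/n})$ and the denominator is $1+O(\sqrt{x/n})$. Dropping the denominator thus costs at most $Cx/n$.

For $i\ne j$, apply this to $u_\pm=(e_i\pm e_j)/\sqrt2$. The linear part of $\widetilde A_{ij}-A_{ij}$ is $T(H,B)$ with
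\[
H=E_{ij}/2,\qquad B=\tfrac12\bigl(a(u_+)u_+u_+^T-a(u_-)u_-u_-^T\bigr).
\]
On the coordinates $\{i,j\}$, this $B$ equals $(A_{\{i,j\}}H+HA_{\{i,j\}})/2$. So \eqref{Vbound}, applied to the observed set $\{i,j\}$, gives $Q_A(H,B)\le1+\rho^2$. For a diagonal entry, the observed set $\{i\}$ gives $2(1+\rho^2)$. Using Lemma \ref{l:quad} and \eqref{chaos} again, we get
\begin{equation}\label{tail}
\Prob\Bigl(|\widetilde A_{ij}-A_{ij}|>\sqrt{2(1+\mathbf 1_{i=j})(1+\rho^2)x/n}+Cx/n\Bigr)\le Ce^{-x}.
\end{equation}
Take $x=2\log s+\log\log s$ off the diagonal and $x=\log s+\log\log s$ on it. Since $\log s=o(n)$, a union bound gives $\|\widetilde A-A_S\|_{\max}\le(2+o(1))\sigma$ with probability tending to one. This proves (a), and shows that (b) selects no false edge.

In (b), the bound $\|A_S\|_F^2\le s$ limits the number of edges to $\min(s^2,s/\alpha_*^2)\le s^{1+\beta+o(1)}$. By \eqref{tail}, with probability tending to one the error on all edges is at most $(\sqrt{2+2\beta}+o(1))\sigma$. Every edge then exceeds the threshold. \qed

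\subsection{Proof of Theorem \ref{t:graph}(c)}

We use the family \eqref{family}, with fixed $0<r<\rho$ and with $\Theta$ of any size. Write $P_\Theta=\mathcal N(0,\Sigma_\Theta)$ for the law of the observations.

\begin{lemma}\label{l:ld}
Fix $\gamma>0$ and $x\ge0$, and let $\mathcal J(x)=(x+\gamma^2/2)^2/(2\gamma^2)$. Let $\|\Theta\|\le\delta_s\to0$. Let $\Delta_1,\Delta_2$ be symmetric with $n\|\Delta_i\|_F^2=2\kappa\gamma^2\log s$, and put $\ell_i=\log(dP_{\Theta+\Delta_i}/dP_\Theta)$. Then $P_\Theta(\ell_1>x\log s)=s^{-\mathcal J(x)+o(1)}$. If $\tr(\Delta_1\Delta_2)=0$, then also
\[
P_\Theta(\ell_1>x\log s,\ \ell_2>x\log s)=s^{-2\mathcal J(x)+o(1)}.
\]
Both estimates are uniform in $\Theta,\Delta_1,\Delta_2$ and their size.
\end{lemma}
\begin{proof}
It suffices to argue along an arbitrary sequence. Let $Z$ be the $n\times n$ lower shift matrix and $L_\Theta=(I-Z\otimes A(\Theta))^{-1}$. Then $\Sigma_\Theta$ is a principal submatrix of $L_\Theta L_\Theta^T$, and
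\[
L_{\Theta+\Delta_i}-L_\Theta=L_{\Theta+\Delta_i}\,\bigl[Z\otimes(A(\Delta_i)-A(0))\bigr]\,L_\Theta .
\]
The middle factor has spectral norm $o(1)$ and Frobenius norm $O(\sqrt{\log s})$. The outer factors equal $L_0+o(1)$ in spectral norm, and $\|L_0\|\le1/(1-r)$. So $\Sigma_{\Theta+\Delta_i}-\Sigma_\Theta$ has spectral norm $o(1)$, and it differs from $d\Sigma_0[\Delta_i]$ by $o(\sqrt{\log s})$ in Frobenius norm. Also $\Sigma_\Theta\succeq I/4$ and $\|\Sigma_\Theta-\Sigma_0\|=o(1)$.

By \eqref{deriv}, $\Sigma_0=\Sigma(f)\otimes I$ and $d\Sigma_0[\Delta]=\Sigma(fc\bar p/\kappa)\otimes\Delta$. Put $Y_i=I-\Sigma_\Theta^{1/2}\Sigma_{\Theta+\Delta_i}^{-1}\Sigma_\Theta^{1/2}$. The preceding estimates and the scalar case of \eqref{fisher} give
\[
\|Y_i\|=o(1),\qquad\tr(Y_iY_j)=\frac n\kappa\tr(\Delta_i\Delta_j)+o(\log s).
\]
Under $P_\Theta$ we have $2\ell_i=\log\det(I-Y_i)+\xi^TY_i\xi$, with $\xi$ standard normal. For fixed real $u_1,u_2$ and orthogonal $\Delta_1,\Delta_2$, it follows that
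\begin{align*}
\log\E e^{u_1\ell_1+u_2\ell_2}&=\tfrac12\sum_iu_i\log\det(I-Y_i)-\tfrac12\log\det\Bigl(I-\sum_iu_iY_i\Bigr)\\
&=\Bigl(\frac{\gamma^2}2\sum_i(u_i^2-u_i)+o(1)\Bigr)\log s .
\end{align*}
Here the linear terms of the logarithms cancel, and the terms beyond second order are $o(\log s)$.

The limiting function is finite and differentiable everywhere. In this case the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives a large deviation principle for $(\ell_1,\ell_2)/\log s$, at speed $\log s$, whose rate is the Legendre transform $\mathcal J(x_1)+\mathcal J(x_2)$. This gives the joint estimate. Taking $u_2=0$ gives the first one.
\end{proof}

Put $s_0=\min(s,N-s)$, which is of order $s$. We use at most $s_0$ observed nodes and equally many hidden nodes, and isolate the others. When $\Theta$ is block diagonal, the observations of different blocks are independent.

\emph{Maximum error.} Choose $r<\rho$ and $\gamma<2\sqrt2$ so that $\alpha=\gamma\sqrt{\kappa\log s/(2n)}$ exceeds $(2-\varepsilon)\sigma$. Since $\mathcal J(0)=\gamma^2/8<1$, there is $x>0$ with $\mathcal J(x)<1$. Let $\Theta$ be diagonal of size $s_0$, with independent uniform entries $\pm\alpha$. For large $s$, all these networks lie in $\cA_N(\rho)$.

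By Lemma \ref{l:ld}, changing a given sign multiplies the likelihood by more than $s^x$ with probability $s^{-\mathcal J(x)+o(1)}$. By independence, some sign has this property with probability tending to one. On that event the true $\Theta$ has posterior mass at most $s^{-x}$. So any guess of $\Theta$ is correct with probability at most $s^{-x}+o(1)$. An estimate with maximum error below $\alpha$ determines all the signs, which proves the first limit.

\emph{Graph recovery.} Choose $r<\rho$ and $2<\gamma<2+\sqrt{2+2\beta}$ so that $\alpha=\gamma\sqrt{\kappa\log s/n}$ is at least $(1-\varepsilon)\alpha_*$. The inequality $(\gamma-2)^2<2+2\beta$ is equivalent to $\mathcal J(1-\beta)<2$. Hence we can fix a small $\eta>0$ such that $x=1-\beta+2\eta$ satisfies $\mathcal J(x)<2-2\eta$.

Let $b=\lfloor s^{1-\eta}\rfloor$ and $q=s^{\beta-1-\eta}$. Take $\Theta$ block diagonal, with $\lfloor s_0/b\rfloor$ blocks of size $b$ and zero diagonal. Within the blocks, the entries above the diagonal are independent. Each equals $0$ with probability $1-q$, and $\pm\alpha$ with probability $q/2$ each. Call this prior $\nu$.

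We first check that $\|\Theta\|\to0$ in probability. If $\beta=0$, the probability that some degree is at least $k$ is at most $s(bq)^k\le s^{1-2\eta k}$. So the degrees are bounded with probability tending to one, and $\alpha\to0$. If $\beta>0$, then $\alpha^2\le s^{-\beta+o(1)}$ and $\alpha^2bq\le s^{-2\eta+o(1)}$. The matrix Bernstein inequality \cite{Tro} then gives, for fixed $t>0$,
\[
\nu(\|\Theta\|\ge t)\le2s\exp\Bigl(-\frac{t^2/2}{\alpha^2bq+\alpha t/3}\Bigr)\to0 .
\]
Also, a given block has edges on more than half of its pairs with probability at most $(4q)^{b(b-1)/4}$. Thus, for some $\delta_s\to0$, with probability tending to one $\|\Theta\|\le\delta_s$ and at least half of the pairs in each block are non-edges. For large $s$, such a $\Theta$ gives a network in $\cA_N(\rho,(1-\varepsilon)\alpha_*)$.

Condition on such a $\Theta$. Call a non-edge $\{i,j\}$ within a block \emph{misleading} if adding $\alpha E_{ij}$ to $\Theta$ multiplies the likelihood by more than $s^x$. Let $X$ count the misleading pairs in one block. Lemma \ref{l:ld} gives
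\[
\E X=s^{2-2\eta-\mathcal J(x)+o(1)}\to\infty,\qquad\E X^2\le s^{o(1)}(\E X)^2 .
\]
So $\Prob(X>0)\ge(\E X)^2/\E X^2\ge s^{-o(1)}$. The number of independent blocks is of order $s^\eta$. Hence a misleading pair exists with probability tending to one.

Finally, let $\mathsf p_\Theta$ be the density of $P_\Theta$. Fix the data $y$, and consider the matrices $\Theta$ in the prior that have support $\widehat G(y)$ and a misleading pair. Let $\Theta^+$ be obtained by adding $\alpha E_{ij}$ at the first such pair. The map $\Theta\mapsto\Theta^+$ is injective, because restricting $\Theta^+$ to $\widehat G(y)$ recovers $\Theta$. Moreover,
\[
\nu(\Theta^+)\mathsf p_{\Theta^+}(y)\ge\tfrac12qs^x\,\nu(\Theta)\mathsf p_\Theta(y)=\tfrac12s^\eta\,\nu(\Theta)\mathsf p_\Theta(y).
\]
Summing over these $\Theta$ and integrating over $y$ yields
\[
\Prob(\widehat G=G_S\text{ and a misleading pair exists})\le2s^{-\eta}.
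\]
The average success probability under $\nu$ therefore tends to zero. Since $\nu$ gives the class $\cA_N(\rho,(1-\varepsilon)\alpha_*)$ probability tending to one, the second limit follows. \qed

\end{document}
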